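# A SHORT CONVERGENCE PROOF FOR ISOTONIC STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

Working paper, January 2027

## Foreword

A short proof is given of the main convergence theorem (Theorem 1) of Charamza (1989), on root finding on a one dimensional lattice by isotonic regression with a convex loss. The theorem says that the estimates almost surely end up in a given interval. We assume that each new observation has a distribution depending only on the point observed. We also assume that, outside the interval, a truncated difference of losses has uniformly positive mean. These conditions follow from Charamza's when the algorithm is run at the level named in his assumptions. The only limit theorem used is the strong law of large numbers for independent identically distributed variables.

## Contents

1. Introduction and motivation
2. One dimensional scheme

Appendix 1. Proof of the theorem
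Appendix 2. Proofs of the corollaries
References

## 1. INTRODUCTION AND MOTIVATION

Suppose that at any point $z$ of a lattice we can draw an observation with an unknown distribution $F_z$. For a convex function $H$, we look for the place where

$$m(z)\in\operatorname*{argmin}_{\theta}\int H(y-\theta)\,dF_z(y) \qquad /1/$$

crosses a level $c$. The choice $H(s)=s^2$ gives means, and $H(s)=|s|$ gives medians.

Mukerjee (1981) proposed to fit a nondecreasing function by least squares and to observe next where the fit crosses the level. Dupač and Herkenrath (1984) compare this with other lattice procedures. Charamza (1989) extended the method and its convergence theorem to convex $H$.

According to Charamza's account, Mukerjee's proof rests on the max–min formula for isotonic regression and a strong law for martingale differences. Charamza follows that proof with two replacements. One is the max–min formula for convex losses of Nemirovski, Polyak and Tsybakov (1984). The other is a strong law for M-estimates under adaptive sampling, which he obtains in the manner of Huber (1967) from a tail estimate, a compactness argument and the martingale law. We know of no later proof.

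The argument below needs none of these tools. To see the idea, take $H(s)=s^2$. The algorithm can step beyond its rightmost point $w$ only when the average of the observations at $w$ itself is at most $c$. Far to the right, this means that a random walk with positive drift is nonpositive. With probability bounded away from zero this never happens, and then $w$ is never passed. So only finitely many points are observed, and the ordinary strong law at each of them finishes the proof. For general $H$ the same argument works with $y-c$ replaced by a single difference of losses.

The three lemmas we use are classical in substance, and we prove all of them.

- Lemma 1 is a form of the first order optimality condition for isotonic regression. See Barlow et al. (1972) and, for general losses, Jordan, Mühlemann and Ziegel (2019).
- Lemma 2 is a case of Hopf's maximal inequality, with the proof of Garsia (1965). See also Steele (2015).
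- Lemma 3 is the optional skipping principle of Doob (1936).

Oron, Azriel and Hoff (2009) apply a strong law point by point to designs on a finite set. They also note, following Cheung, that unlucky data at one point can block a design for ever. There it is a cause of failure, while here a similar effect keeps the design bounded.

Chapter 2 states the results and the appendices prove them. Charamza's Theorems 2 and 3, on computing the fit and on a multidimensional algorithm, are separate results and are neither used nor treated here.

## 2. ONE DIMENSIONAL SCHEME

**Notation:**

1/ $L=\{r+ld;\ l\in\mathbb Z\}$ is a lattice with step $d>0$.

2/ $H:\mathbb R\to\mathbb R$ is convex and $c\in\mathbb R$ is the level.

3/ $P_z$ and $E_z$ refer to a variable $y$ with distribution $F_z$.

4/ $X_n$ is the set of points observed in rounds $0,\dots,n$.

5/ $s^+=\max(s,0)$ and $s^-=\max(-s,0)$.

**ALGORITHM 1**

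1/ In round 0, observe once at each point of a finite nonempty set $X_0$ of consecutive points of $L$.

2/ After round $n$, let $t_n$ be any minimizer, among nondecreasing functions $t$ on $X_n$, of

$$\sum_{z\in X_n}\ \sum_{y\text{ observed at }z} H(y-t(z)). \qquad /2/$$

Let $\theta_{nm}$ be the last point of $X_n$ with $t_n<c$, or $\min X_n-d$ if there is none. Let $\theta_{nM}$ be the first point of $X_n$ with $t_n>c$, or $\max X_n+d$ if there is none.

3/ Choose any $\theta_n\in(\theta_{nm},\theta_{nM})$, and let $x_{n+1}$ be the largest point of $L$ not exceeding $\theta_n$. In round $n+1$, observe once at $x_{n+1}$ and once at $x_{n+1}+d$. Return to step 2.

\- - -

By construction,

$$\min X_n-d\ \le\ \theta_{nm}\ \le\ x_{n+1}\ <\ x_{n+1}+d\ \le\ \theta_{nM}\ \le\ \max X_n+d. \qquad /3/$$

In particular, every $X_n$ consists of consecutive points of $L$.

**ASSUMPTIONS:**

**B0** There is a filtration $(\mathcal F_n)_{n\ge-1}$ such that $t_n$, $\theta_n$ and the observations of round $n$ are $\mathcal F_n$-measurable. An observation made at $z$ in round $n$ has conditional distribution $F_z$ given $\mathcal F_{n-1}$.

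**B1** There are points $x_m,x_M\in L$ and numbers $u<c<v$, $K>0$, $\delta>0$ such that

$$E_z\min\{K,\ H(y-c)-H(y-u)\}\ge\delta\qquad\text{for all } z\in L,\ z\le x_m,$$

$$E_z\min\{K,\ H(y-c)-H(y-v)\}\ge\delta\qquad\text{for all } z\in L,\ z\ge x_M.$$

Under B1 the convex function $H$ is not monotone. It therefore tends to $+\infty$ in both directions, and /2/ has a minimizer.

**THEOREM 1:** Let $H$ be convex and let B0, B1 hold. Then almost surely both points $x_{n+1}$ and $x_{n+1}+d$ lie in $[x_m,x_M]$ for all large $n$. In particular,

$$P[\theta_n\notin[x_m,x_M]\text{ infinitely often}]=0. \qquad /4/$$

\- - -

The proof is in Appendix 1.

We now recall the part of Charamza's assumptions that we need. For a real function $a$, put $\rho(y,\theta)=H(y-\theta)-a(y)$ and $\gamma_z(\theta)=E_z\rho(y,\theta)$.

**A0** The observation made at time $t$ at the point $z$ is $g(z,\omega_t)$. It has distribution $F_z$, and the $\omega_t$ are independent. As usual, the choices in the algorithm do not anticipate future $\omega_t$.

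**A1** There is a probability measure $Q$ such that, for every $\theta$, the function $\rho(\cdot,\theta)$ is $Q$-integrable and $P_z[|\rho(y,\theta)|\ge s]\le Q[|\rho(y,\theta)|\ge s]$ for all $z\in L$ and all $s$ above a bound depending only on $\theta$.

**A2** There are $x_m\in L$, $\alpha\in\mathbb R$, $\varepsilon>0$, $\delta_1>0$ and $\theta_1<\alpha-\varepsilon$ such that $\gamma_z(\theta)>\gamma_z(\theta_1)+\delta_1$ whenever $z\le x_m$ and $\theta>\alpha-\varepsilon/2$.

**A2′** With the same $\alpha$ and $\varepsilon$, there are $x_M\in L$, $\delta_1'>0$ and $\theta_1'>\alpha+\varepsilon$ such that $\gamma_z(\theta)>\gamma_z(\theta_1')+\delta_1'$ whenever $z\ge x_M$ and $\theta<\alpha+\varepsilon/2$.

**COROLLARY 1** (Theorem 1 of Charamza, 1989): Let $H$ be convex and let A0, A1, A2, A2′ hold. Run Algorithm 1 at the level $c=\alpha$, or more generally with $|c-\alpha|<\varepsilon/2$. Then /4/ holds.

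\- - -

Charamza also assumes continuity of $a$ and his conditions A3, A4, A4′, A5, A5′, A6. None of these is needed.

**REMARK 1:** Charamza prints the algorithm with $c=0$ and the assumptions with a general $\alpha$. The intended reading is that the two levels agree, and the statement is false if they are unrelated. For example, take $L=\mathbb Z$ and $H(s)=s^2$, and let every observation equal 2 for $z\le0$ and 4 for $z\ge1$. All his assumptions hold with $\alpha=3$. But every fitted value is positive, so the algorithm with $c=0$ gives $\theta_n\to-\infty$.

**COROLLARY 2:** Let B0 hold, let $\varepsilon,\eta>0$, and let $x_m,x_M\in L$. Then /4/ holds in each of the following cases.

a/ $H(s)=s^2$, the distributions $F_z$ are uniformly integrable, $E_zy\le c-\varepsilon$ for $z\le x_m$, and $E_zy\ge c+\varepsilon$ for $z\ge x_M$.

b/ $H(s)=|s|$, $P_z[y\le c-\varepsilon]\ge\frac12+\eta$ for $z\le x_m$, and $P_z[y\ge c+\varepsilon]\ge\frac12+\eta$ for $z\ge x_M$.

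\- - -

Case a/ contains Mukerjee's result in the form quoted by Charamza. Both corollaries are proved in Appendix 2.

## APPENDIX 1

We use the following notation:

- $\xi(y)=\min\{K,\ H(y-c)-H(y-v)\}$;
- $S_n(z)$ is the sum of $\xi(y)$ over the observations $y$ made at $z$ in rounds $0,\dots,n$, and is $0$ if there are none;
- $V_z$ is the event that $z$ is ever observed.

**LEMMA 1:** For every $n$ and every $x\in L$ with $x<\theta_{nM}$,

$$\sum_{z\in L,\ x\le z<\theta_{nM}}S_n(z)\le0. \qquad /L1/$$

**PROOF:** Add $h$ to $t_n$ at the points of $X_n\cap[x,\theta_{nM})$. We have $t_n\le c$ at these points and $t_n>c$ at all later points of $X_n$. So for small $h\in(0,v-c)$ the new function is still nondecreasing.

For $s\le c$, the slope of the convex function $\theta\mapsto H(y-\theta)$ over $[s,s+h]$ is at most its slope over $[c,v]$. Hence

$$H(y-s-h)-H(y-s)\le-\frac{h}{v-c}\,\xi(y).$$

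Thus the change in /2/ is at most $-h/(v-c)$ times the sum in /L1/. Since $t_n$ is a minimizer, the change is nonnegative.

\- - -

**LEMMA 2:** Let $\xi_1,\xi_2,\dots$ be independent and identically distributed, with $\xi_1\le K$ and $E\xi_1\ge\delta>0$. Put $W_k=\xi_1+\dots+\xi_k$. Then

$$P[W_k>0\text{ for all }k\ge1]\ge\delta/K.$$

**PROOF:** Let $I_k=\min(W_1,\dots,W_k)$, and let $J_k$ be the same minimum formed from $\xi_2,\xi_3,\dots$. Then $I_{k+1}=\xi_1-J_k^-$, and $EJ_k^-=EI_k^-\le EI_{k+1}^-$. Since $I_{k+1}\le K$,

$$K\,P[I_{k+1}>0]\ \ge\ EI_{k+1}^+\ =\ E\xi_1-EJ_k^-+EI_{k+1}^-\ \ge\ \delta.$$

Let $k\to\infty$.

\- - -

**LEMMA 3:** Assume B0 and fix $z$ with $P(V_z)>0$. Let $Y_k$ be the $k$-th observation at $z$. If that observation is never made, let $Y_k$ be an auxiliary draw from $F_z$, independent of everything else. Then, given $V_z$, the $Y_k$ are independent with distribution $F_z$.

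**PROOF:** Let $T\le\infty$ be the round of the $k$-th observation at $z$. For Borel sets $C_i$, put $D=V_z\cap[Y_1\in C_1,\dots,Y_{k-1}\in C_{k-1}]$. For finite $n$ the event $D\cap[T=n]$ belongs to $\mathcal F_{n-1}$, so B0 gives

$$P[D,\ T=n,\ Y_k\in C_k]=P[D,\ T=n]\;P_z[y\in C_k].$$

The same holds for $n=\infty$, by independence of the auxiliary draw. Sum over $n$ and use induction on $k$.

\- - -

**PROOF OF THEOREM 1:** Let $z\ge x_M$. By Lemma 3 and B1, given $V_z$, the sums $S_n(z)$ run through the successive positions of a random walk as in Lemma 2, stopping if the observations at $z$ stop.

*1/ Only finitely many points to the right of $x_M$ are observed.*

Put $w_0=\max(x_M,\max X_0)$ and take $w\in L$, $w\ge w_0$. Suppose that $w+d$ is first observed in round $n+1$. Then /3/ forces $\max X_n=w$ and $\theta_{nM}=w+d$. Lemma 1 with $x=w$ gives $S_n(w)\le0$. So $V_w$ occurs, and the walk at $w$ is nonpositive after at least one step. By Lemma 2,

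$$P(V_{w+d})\le(1-\delta/K)\,P(V_w).$$

Hence $P(V_{w_0+jd})\le(1-\delta/K)^j\to0$. The observed points are consecutive, so they are almost surely bounded above.

*2/ Almost surely $x_{n+1}<x_M$ for all large $n$.*

By the strong law of large numbers, each of the above walks tends to $+\infty$. So almost surely, for every $z\ge x_M$, the sequence $S_n(z)$ is bounded below, and it tends to $+\infty$ if $z$ is observed infinitely often. Fix an outcome for which this holds and the observed points are bounded above.

Suppose that $x_{n+1}\ge x_M$ infinitely often. Then one point $x\ge x_M$ equals $x_{n+1}$ for infinitely many $n$. For these $n$ we have $x<\theta_{nM}$ by /3/, so /L1/ holds. But its term $S_n(x)$ tends to $+\infty$, while its other nonzero terms come from a fixed finite family of sequences bounded below. This is a contradiction.

*3/ The left side.*

Change the signs of the lattice points, the observations, the fitted values and $c$, and replace $H(s)$ by $H(-s)$. This interchanges the two conditions in B1. It preserves B0, the minimality of the fit and /3/, with $-x_{n+1}-d$ as the new left point. Nothing else was used in 1/ and 2/. So almost surely $x_{n+1}+d>x_m$ for all large $n$.

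As $x_m$ and $x_M$ belong to $L$, we conclude that eventually $x_m\le x_{n+1}\le\theta_n<x_{n+1}+d\le x_M$.

\- - -

## APPENDIX 2

We first note that truncation is harmless under uniform integrability. Suppose that $E_zf\ge2\delta$ for all $z$ in some set, and that $f$ is uniformly integrable under these $P_z$. Then for large $K$ and all these $z$,

$$E_z\min\{K,f\}=E_zf-E_z(f-K)^+\ge\delta. \qquad /L2/$$

**PROOF OF COROLLARY 1:** A0 gives B0, with $\mathcal F_n$ generated by the observations and choices up to and including $\theta_n$. Take $u=\theta_1$ and $v=\theta_1'$, so that $u<c<v$. The function $a$ cancels in

$$f(y)=H(y-c)-H(y-v)=\rho(y,c)-\rho(y,v).$$

By A2′ with $\theta=c$, we have $E_zf>\delta_1'$ for $z\ge x_M$. By A1, for each fixed $\theta$ and large $R$,

$$\sup_z E_z\big(|\rho(y,\theta)|-R\big)^+\le\int_R^\infty Q[|\rho(y,\theta)|\ge s]\,ds,$$

and the right side tends to $0$ as $R\to\infty$. So $f$ is uniformly integrable, and /L2/ gives the second condition of B1. The first follows from A2 in the same way. Take the larger $K$ and the smaller $\delta$, and apply Theorem 1.

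\- - -

**PROOF OF COROLLARY 2:** Take $u=c-\varepsilon$ and $v=c+\varepsilon$. By symmetry it is enough to check B1 for $z\ge x_M$. Put $f(y)=H(y-c)-H(y-v)$.

a/ Here $f(y)=\varepsilon(2y-2c-\varepsilon)$ is uniformly integrable and $E_zf\ge\varepsilon^2$. Apply /L2/.

b/ Here $|f|\le\varepsilon$, and $f(y)=\varepsilon$ for $y\ge v$. Hence $E_zf\ge2\eta\varepsilon$, and B1 holds with $K=\varepsilon$ and $\delta=2\eta\varepsilon$.

\- - -

## REFERENCES

[1] Barlow, R.E., Bartholomew, D.J., Bremner, J.M., Brunk, H.D. (1972). *Statistical Inference under Order Restrictions.* Wiley, London.

[2] Charamza, P. (1989). Non-standard stochastic approximation scheme. Working Paper WP-89-023, IIASA, Laxenburg.

[3] Doob, J.L. (1936). Note on probability. *Annals of Mathematics* 37, 363–367.

[4] Dupač, V., Herkenrath, U. (1984). On integer stochastic approximation. *Aplikace matematiky* 29, 372–383.

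[5] Garsia, A.M. (1965). A simple proof of E. Hopf's maximal ergodic theorem. *Journal of Mathematics and Mechanics* 14, 381–382.

[6] Huber, P.J. (1967). The behavior of maximum likelihood estimates under nonstandard conditions. *Proceedings of the Fifth Berkeley Symposium*, vol. 1, 221–233.

[7] Jordan, A.I., Mühlemann, A., Ziegel, J.F. (2019). Optimal solutions to the isotonic regression problem. arXiv:1904.04761.

[8] Mukerjee, H.G. (1981). A stochastic approximation by observations on a discrete lattice using isotonic regression. *Annals of Statistics* 9, 1020–1025.

[9] Nemirovski, A.S., Polyak, B.T., Tsybakov, A.B. (1984). Signal processing by the nonparametric maximum likelihood method. *Problemy Peredachi Informatsii* 20, no. 3. (In Russian)

[10] Oron, A.P., Azriel, D., Hoff, P.D. (2009). Convergence of nonparametric long-memory Phase I designs. arXiv:0908.2616.

[11] Steele, J.M. (2015). Explaining a mysterious maximal inequality – and a path to the law of large numbers. *American Mathematical Monthly* 122.
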